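# THE COST OF POOLING ORDERED PROPORTIONS AT A SINGLE OBSERVATION POINT

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that probabilities $p_1\ge\cdots\ge p_n$ are estimated from independent binomial samples of sizes $N_1,\dots,N_n$. Ayer, Brunk, Ewing, Reid and Silverman obtained the maximum likelihood estimates by pooling adjacent samples, and noted that pooling never increases the weighted sum of squared errors. We determine how far this property fails for a single probability. Pooling multiplies the mean square error at the $i$-th point by at most
$$\gamma_{N_i}=1+N_i\sum_{k>N_i}k^{-2}<2,$$
and this is the best bound depending on $N_i$ alone. The best absolute constant is therefore $2$. For samples of equal size it is $\pi^2/6$. No ordered estimator that preserves the total number of successes has a smaller absolute constant in either case. With one trial at each of two or more points, the best constant among all ordered estimators is $5/4$.

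The upper bounds follow from sharp maximal inequalities for averages, which also apply to isotonic regression with independent errors of finite variance. We conclude with a sharp mean square form of the consistency theorem of Ayer et al.

**1. Introduction.** In a bio-assay or a sensitivity test, $N_i$ independent trials are made at each of the points $t_1<\cdots<t_n$. A trial at $t_i$ succeeds with probability $p_i=p(t_i)=1-F(t_i)$, where $F$ is an unknown distribution function. We call $(N_1,\dots,N_n)$ the *design*. Let $a_i$ be the number of successes at $t_i$, and put $p_i^*=a_i/N_i$ and $q_i=1-p_i$. For $r\le s$ write
$$M(r,s)=M(s,r)=\sum_{j=r}^sN_j,\qquad A(r,s)=\frac1{M(r,s)}\sum_{j=r}^sN_jp_j^*.$$
By [1, Theorem 2.2], the maximum likelihood estimates are
$$\bar p_i=\min_{r\le i}\max_{s\ge i}A(r,s)=\max_{s\ge i}\min_{r\le i}A(r,s).\tag{1.1}$$
The same paper records the inequality
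$$\sum_iN_i(\bar p_i-p_i)^2\le\sum_iN_i(p_i^*-p_i)^2.\tag{1.2}$$

An experimenter interested in one dose would like (1.2) to hold term by term, at least in expectation. For normal means with inverse-variance weights it does, by a theorem of Lee [6], which Kelly [5] strengthened to a stochastic ordering of the absolute errors. For proportions it does not. If $n=2$, $N_1=N_2=1$ and $p_1=p_2=\lambda$, then
$$E(\bar p_1-\lambda)^2=(\tfrac54-\lambda)\,E(p_1^*-\lambda)^2.$$
The question is how large such a ratio can be, and whether another estimator avoids the loss.

For an estimator $\delta=(\delta_1,\dots,\delta_n)$, let $R_i(\delta)$ be the least constant $R$ such that
$$E(\delta_i-p_i)^2\le R\,p_iq_i/N_i\quad\text{whenever }1\ge p_1\ge\cdots\ge p_n\ge0.$$
Put $R_i(\delta)=\infty$ if there is no such constant. Our results involve the numbers
$$\rho_i=N_i\sum_{s=i}^n\frac{N_s}{M(i,s)^2},\qquad \rho_i'=N_i\sum_{r=1}^i\frac{N_r}{M(r,i)^2},\qquad \gamma_N=1+N\sum_{k>N}\frac1{k^2}.$$
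Note that $\gamma_1=\pi^2/6$, that $\gamma_N<2$, and that $\gamma_N\to2$.

The usual way to bound the error at one point without normality is to combine (1.1) with Doob's inequality; see Zhang [14]. This gives $R_i(\bar p)\le4$, the best general bound we know of in earlier work. Sackrowitz and Strawderman [11] studied the admissibility of $\bar p$. Soloff, Guntuboyina and Pitman [12] found the exact total risk of isotonic regression for a constant mean and exchangeable errors. Other work treats the order of the bias [3], unequal variances [2], and the number of distinct values of $\bar p$ [10].

Section 2 contains the maximal inequalities that replace Doob's. Section 3 applies them to $\bar p$ and gives the extremal example. We find $R_i(\bar p)$ exactly at the end points of every design, and at all points of a design with equal sample sizes. At interior points of other designs we determine $R_i(\bar p)-1$ only to within a factor of two. Lower bounds for other estimators are proved in Section 4, and consistency is taken up in Section 5.

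**2. Maximal inequalities for averages.** Write $x_+=\max(x,0)$ and $x_+^2=(x_+)^2$. The first lemma bounds a maximum by a random quadratic.

LEMMA 2.1. *Let $0<b_0\le b_1\le\cdots\le b_n$. Let $(X_s,\xi_s)$, $1\le s\le n$, be independent pairs with $X_s\le\xi_s$, $E\xi_s=0$ and $E\xi_s^2=v_s<\infty$. Put $T_0=0$ and $T_s=X_1+\cdots+X_s$. There are functions $m$ and $C$ of $X_1,\dots,X_n$ such that*
$$0\le m\le\max_{0\le s\le n}T_s,\qquad \frac{m^2}{b_0^2}\le C,\qquad EC\le\sum_{s=1}^n\frac{v_s}{b_s^2},\tag{2.1}$$
*and, for every real $x$,*
$$\max_{0\le s\le n}\frac{(x+T_s)_+^2}{b_s^2}\le C+\frac{(x+m)^2-m^2}{b_0^2}.\tag{2.2}$$

PROOF. Set $m_n=C_n=0$, and define, for $s=n,\dots,1$,
$$m_{s-1}=\frac{b_{s-1}^2}{b_s^2}(m_s+X_s)_+,\qquad C_{s-1}=C_s+\frac{(m_s+X_s)_+^2-m_s^2}{b_s^2}.$$
Put
$$h_s(x)=\max_{s\le u\le n}\frac{(x+T_u-T_s)_+^2}{b_u^2},\qquad Q_s(x)=C_s+\frac{2m_sx+x^2}{b_s^2}.$$
We show by downward induction that $h_s\le Q_s$. This is clear for $s=n$. Assume it for some $s\ge1$. Let $Z=\max(X_s,-m_s)$, so that $m_s+Z=(m_s+X_s)_+$. Since $h_s$ is non-decreasing,
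$$0\le h_s(x+X_s)\le Q_s(x+Z)=C_{s-1}+\frac{2m_{s-1}x}{b_{s-1}^2}+\frac{x^2}{b_s^2}\le Q_{s-1}(x).$$
Thus $Q_{s-1}$ is non-negative, and in particular $C_{s-1}=Q_{s-1}(0)\ge0$. As also $m_{s-1}\ge0$, it follows that $Q_{s-1}(x)\ge x_+^2/b_{s-1}^2$ for all $x$. The identity
$$h_{s-1}(x)=\max\{x_+^2/b_{s-1}^2,\ h_s(x+X_s)\}$$
completes the induction.

Take $m=m_0$ and $C=C_0$. Then (2.2) holds, and $Q_0(-m)\ge0$ gives $m^2/b_0^2\le C$. Since $m_{s-1}\le(m_s+X_s)_+$, another induction gives $0\le m_s\le\max_{u\ge s}(T_u-T_s)$. In particular $m_s\le\sum_u|\xi_u|$, so $m_s$ is square integrable. It is independent of $\xi_s$, and hence
$$E[(m_s+X_s)_+^2-m_s^2]\le E[(m_s+\xi_s)^2-m_s^2]=v_s.$$
Dividing by $b_s^2$ and summing gives the bound on $EC$. ∎

THEOREM 2.1. *Let $\xi_1,\dots,\xi_n$ be independent, with means zero, finite variances $v_s$ and partial sums $S_s$. If $0<b_1\le\cdots\le b_n$, then*
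$$E\max_{s\le n}\frac{(S_s)_+^2}{b_s^2}\le\sum_{s=1}^n\frac{v_s}{b_s^2}.\tag{2.3}$$
*For any prescribed $b_s$ and $v_s$, the right side is the supremum of the left.*

PROOF. Apply Lemma 2.1 with $X_s=\xi_s$, $b_0=b_1$ and $x=0$.

For the last assertion, let $B_1,\dots,B_n$ be independent indicators with mean $\lambda$, and put
$$\xi_s=v_s^{1/2}\,\frac{B_s-\lambda}{\sqrt{\lambda(1-\lambda)}}.\tag{2.4}$$
Let $\lambda\to0$. The event that $B_s$ alone equals $1$ has probability $\lambda(1+o(1))$. On it, $S_u=(v_s^{1/2}+o(1))\lambda^{-1/2}$ for every $u\ge s$. These $n$ events are disjoint, and together contribute at least $\sum v_s/b_s^2-o(1)$ to the expectation. ∎

The sum in (2.3) is the one which bounds tail probabilities in the inequality of Hájek and Rényi [4]. Theorem 2.1 says that it also bounds the one-sided second moment, for which Doob's inequality would require a further factor $4$. For equal $b_s$, (2.3) is contained in a result of Newman and Wright [8]. In that case the recursion for $m_s$ is Lindley's [7].

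For identically distributed summands, the same bound covers both sides together.

THEOREM 2.2. *Let $\xi_1,\xi_2,\dots$ be independent and identically distributed, with mean zero, finite variance $\sigma^2$ and partial sums $S_k$. Put*
$$U_N=\sup_{k\ge N}S_k/k,\qquad V_N=\sup_{k\ge N}(-S_k/k).$$
*Then, for all positive integers $N$ and $K$,*
$$E\sup_{k\ge N}(S_k/k)^2\le EU_N^2+EV_N^2\le\gamma_N\,\sigma^2/N,\tag{2.5}$$
$$E\max_{k\le K}(S_k/k)_+^2+E\max_{k\le K}(-S_k/k)_+^2\le\sigma^2\sum_{k=1}^Kk^{-2}.\tag{2.6}$$
*Neither constant can be reduced, even if only the maximum on the positive side is retained.*

PROOF. We first recall, with proof, a classical fact about random walks. For $c>0$,
$$E\Big(\inf_{j\ge1}(cj-S_j)\Big)_+\le c.\tag{2.7}$$
Let $I_l=\min_{1\le j\le l}(cj-S_j)$, $J_l=(-I_l)_+$ and $J_0=0$. Separating the first step gives $EI_l=c-EJ_{l-1}$, so that
$$E(I_l)_+=c+EJ_l-EJ_{l-1}.$$
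The left side of (2.7) is at most each of these numbers. Averaging over $l\le L$ bounds it by $c+EJ_L/L$. By Theorem 2.1, $EJ_L\le E\max_{j\le L}(S_j)_+\le\sigma\sqrt L$. Letting $L\to\infty$ proves (2.7).

By the strong law, $U_k$ decreases to $0$ almost surely. Therefore
$$U_N^2=\sum_{k\ge N}(U_k^2-U_{k+1}^2),\tag{2.8}$$
a sum of non-negative terms. Condition on $S_k/k=c$, so that $U_k=\max(c,U_{k+1})$. If $c\le0$, the $k$-th term vanishes. If $c>0$, it equals $2cD-D^2$, where $D=(c-U_{k+1})_+$. With $S_j'=S_{k+j}-S_k$ we have
$$D=\Big(\inf_{j\ge1}\frac{cj-S_j'}{k+j}\Big)_+\le\frac1{k+1}\Big(\inf_{j\ge1}(cj-S'_j)\Big)_+.$$
The walk $S'$ is independent of $S_k$. By (2.7), the conditional mean of $D$ is at most $c/(k+1)$. The function $2cd-d^2$ is concave in $d$ and increasing on $[0,c]$. Hence the conditional mean of $2cD-D^2$ is at most $c^2[1-k^2/(k+1)^2]$. From (2.8),
$$EU_N^2\le\sum_{k\ge N}E(S_k)_+^2\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big).$$
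Add the same inequality for the variables $-\xi_j$. Since $E(S_k)_+^2+E(-S_k)_+^2=k\sigma^2$,
$$EU_N^2+EV_N^2\le\sigma^2\sum_{k\ge N}k\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)=\sigma^2\Big(\frac1N+\sum_{k>N}\frac1{k^2}\Big).$$
As $\sup_{k\ge N}(S_k/k)^2=\max(U_N^2,V_N^2)$, this proves (2.5).

For (2.6) we use cyclic permutations, as in Spitzer [13] and in [12]. Fix $c>0$, and let $\tau$ be the first $j$ with $S_j>cj$. Suppose that $\tau=k$ and $1\le j<k$. Then $\xi_{j+1}+\cdots+\xi_k>c(k-j)$. So the cyclic permutation of $\xi_1,\dots,\xi_k$ beginning with $\xi_{j+1}$ has its first passage before time $k$. Thus at most one of the $k$ cyclic permutations has its first passage at time $k$, and none does unless $S_k>ck$. It follows that $\Pr\{\tau=k\}\le k^{-1}\Pr\{S_k>ck\}$, and
$$\Pr\Big\{\max_{k\le K}S_k/k>c\Big\}\le\sum_{k\le K}k^{-1}\Pr\{S_k/k>c\}.$$
Multiply by $2c$ and integrate over $c>0$. The first expectation in (2.6) is then at most $\sum_{k\le K}k^{-3}E(S_k)_+^2$. Adding the bound for the variables $-\xi_j$ gives (2.6).

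Finally, use (2.4) with all $v_s=\sigma^2$. As $\lambda\to0$, the events considered there give
$$\liminf EU_N^2\ge\sigma^2\sum_{s\le n}\max(s,N)^{-2}$$
for every $n\ge N$. The right side tends to $\gamma_N\sigma^2/N$ as $n\to\infty$. The same events, with $n=K$, show that (2.6) is sharp. ∎

In particular, $\pi^2/6$ is the best constant in $E\sup_{k\ge1}(S_k/k)^2\le(\pi^2/6)\sigma^2$. This case can also be deduced from the identities of [13], although we have not seen it stated.

**3. The error of the pooled estimate.** We begin with a bound for general isotonic regression. For this theorem only, the weights $N_j$ may be any positive numbers.

THEOREM 3.1. *Let $Y_1,\dots,Y_n$ be independent, with means $\mu_1\ge\cdots\ge\mu_n$ and finite variances $\sigma_j^2$. Define $\bar\mu_i$ by (1.1), with $Y_j$ in place of $p_j^*$. Then*
$$E(\bar\mu_i-\mu_i)^2\le\sum_{j=1}^n\frac{N_j^2\sigma_j^2}{M(i,j)^2}.\tag{3.1}$$
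*For $j>i$, the number $\sigma_j^2$ may be replaced by the variance of any variable $Y_j'$ of mean $\mu_i$ that is stochastically at least as large as $Y_j$. For $j<i$ the same holds with the stochastic order reversed.*

The two expressions in (1.1) agree for arbitrary real data, and give the weighted least squares fit [9, Chapter 1].

PROOF. The first assertion is the case $Y_j'=Y_j-\mu_j+\mu_i$ of the others. Realize the pairs $(Y_j,Y_j')$ independently, with $Y_j\le Y_j'$ for $j>i$ and $Y_j\ge Y_j'$ for $j<i$. Apply Lemma 2.1 to the right of $i$, with
$$X_s=N_{i+s}(Y_{i+s}-\mu_i),\qquad \xi_s=N_{i+s}(Y'_{i+s}-\mu_i),\qquad b_s=M(i,i+s).$$
This gives $T_s$, $m$ and $C$. Apply it also to the left of $i$, with
$$X_r'=N_{i-r}(\mu_i-Y_{i-r}),\qquad \xi'_r=N_{i-r}(\mu_i-Y'_{i-r}),\qquad b_r'=M(i-r,i).$$
This gives $T_r'$, $m'$ and $C'$. On a side with no observations, these quantities are zero. Put $X=N_i(Y_i-\mu_i)$ and $z=\bar\mu_i-\mu_i$. Then
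$$z=\min_{r\ge0}\max_{s\ge0}\frac{X+T_s-T_r'}{M(i-r,i+s)}=\max_{s\ge0}\min_{r\ge0}\frac{X+T_s-T_r'}{M(i-r,i+s)}.$$

If $z\ge0$, choose $r$ with $T_r'\ge m'$, as (2.1) permits. The first formula gives $z\le\max_s(X-m'+T_s)_+/b_s$. By (2.2),
$$z^2\le\frac{(X+m-m')^2}{N_i^2}+\Big(C-\frac{m^2}{N_i^2}\Big).$$
If $z<0$, choose $s$ with $T_s\ge m$. The second formula gives $-z\le\max_r(-X-m+T_r')_+/b_r'$, and so
$$z^2\le\frac{(X+m-m')^2}{N_i^2}+\Big(C'-\frac{m'^2}{N_i^2}\Big).$$
The last term in each bound is non-negative by (2.1). Including both terms, we obtain in all cases
$$z^2\le C+C'+\frac{X^2+2X(m-m')-2mm'}{N_i^2}.$$
Now $mm'\ge0$, and $X$ has mean zero and is independent of $(m,m')$. Taking expectations and using (2.1) gives (3.1). ∎

We return to binomial samples.

THEOREM 3.2. *For every design and every $i$,*
$$\max(\rho_i,\rho_i')\le R_i(\bar p)\le\min(\rho_i+\rho_i'-1,\ \gamma_{N_i}).\tag{3.2}$$
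*In particular, $R_1(\bar p)=\rho_1$ and $R_n(\bar p)=\rho_n'$. If $N_1=\cdots=N_n$, then for every $i$*
$$R_i(\bar p)=\max(\rho_i,\rho_i')=\sum_{k=1}^{\max(i,\,n+1-i)}k^{-2}.\tag{3.3}$$

PROOF. For the lower bound, take
$$p_j=1\quad(j<i),\qquad p_j=\lambda\quad(j\ge i).\tag{3.4}$$
For $s\ge i$, let $\omega_s$ be the outcome in which every trial to the left of $t_i$ succeeds, one trial at $t_s$ succeeds, and all other trials fail. Its probability is $N_s\lambda(1+o(1))$ as $\lambda\to0$. By (1.1), $\bar p_i=1/M(i,s)$ at $\omega_s$. Hence
$$E(\bar p_i-\lambda)^2\ge\lambda(1+o(1))\sum_{s\ge i}\frac{N_s}{M(i,s)^2},\tag{3.5}$$
and $R_i(\bar p)\ge\rho_i$. Reversing the order of the points, and interchanging success and failure, gives $R_i(\bar p)\ge\rho_i'$.

For the first upper bound, use Theorem 3.1, taking for $Y_j'$ the proportion of successes in $N_j$ trials of probability $p_i$. The right side of (3.1) becomes
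$$p_iq_i\sum_j\frac{N_j}{M(i,j)^2}=(\rho_i+\rho_i'-1)\frac{p_iq_i}{N_i}.$$
Since $\rho_1'=\rho_n=1$, the values at the end points follow.

For the second upper bound, (1.1) gives
$$\min_{r\le i}A(r,i)\le\bar p_i\le\max_{s\ge i}A(i,s).\tag{3.6}$$
The trials at $t_i,\dots,t_n$ can be coupled with independent trials of probability $p_i$ so that every success remains a success. Each average on the right of (3.6) contains at least $N_i$ trials. Thus $(\bar p_i-p_i)_+$ is stochastically at most $U_{N_i}$, formed from centered indicators of probability $p_i$. In the same way, $(p_i-\bar p_i)_+$ is stochastically at most $V_{N_i}$. By (2.5), $R_i(\bar p)\le\gamma_{N_i}$.

If the sample sizes are equal, make the same comparison with whole samples as summands, each distributed as $p_i^*-p_i$. Neither side of (3.6) involves more than $K=\max(i,n+1-i)$ samples. By (2.6), $R_i(\bar p)\le\sum_{k\le K}k^{-2}$, which equals the lower bound in (3.2). ∎

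COROLLARY 3.1. *The supremum of $R_i(\bar p)$ over all designs and indices with $N_i=N$ is $\gamma_N$. Over all designs and indices it is $2$. Over designs with equal sample sizes it is $\pi^2/6$, whatever the common size.*

PROOF. If $N_1=N$ and $N_2=\cdots=N_n=1$, then $\rho_1\to\gamma_N$ as $n\to\infty$. The rest follows from (3.2) and (3.3). ∎

The mean square error is continuous in $(p_1,\dots,p_n)$. These suprema are therefore unchanged if we require $1>p_1>\cdots>p_n>0$.

The proofs of the upper bounds used only the stochastic ordering of the trials. They remain valid for means of independent samples from any stochastically non-increasing sequence of populations with finite variances, with the variance of the $i$-th population in place of $p_iq_i$. This covers Poisson samples, and regression with independent, identically distributed errors. In the latter model the constants are again sharp over all error laws. Indeed, centered indicators as errors, with $\mu_j=1$ for $j<i$ and $\mu_j=0$ for $j\ge i$, reproduce (3.5).

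**4. Lower bounds for other estimators.** Call $\delta$ *ordered* if $\delta_1\ge\cdots\ge\delta_n$ for every outcome. This is necessary if $\delta$ is to define an empirical distribution function. Say that $\delta$ *preserves the total* if $\sum N_j\delta_j=\sum a_j$ for every outcome. Every rule that divides the samples into groups and reports the pooled proportions preserves the total.

THEOREM 4.1. *Let $\delta$ be ordered and preserve the total. Then either $R_j(\delta)=\infty$ for some $j$, or*
$$R_i(\delta)\ge\max(\rho_i,\rho_i')\quad\text{for every }i.$$

PROOF. Suppose that every $R_j(\delta)$ is finite. Then $\delta_j=p_j$ with probability one whenever $p_j$ is $0$ or $1$.

Consider the outcome $\omega_s$ from the proof of Theorem 3.2. It has positive probability when $p_j=1$ for $j<i$, $p_j=\frac12$ for $i\le j\le s$, and $p_j=0$ for $j>s$. At $\omega_s$, therefore, $\delta_j=1$ for $j<i$ and $\delta_j=0$ for $j>s$. Since the total is preserved, $\sum_{j=i}^sN_j\delta_j=1$. Since $\delta$ is ordered, $\delta_i\ge1/M(i,s)$.

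Under (3.4), inequality (3.5) thus holds for $\delta_i$, and $R_i(\delta)\ge\rho_i$. The bound $\rho_i'$ follows by symmetry. ∎

So the constants $2$ and $\pi^2/6$ cannot be lowered within this class. For every design with equal sample sizes, $\bar p$ minimizes $\max_iR_i(\delta)$ in the class exactly.

If the total need not be preserved, a smaller constant is possible. We find it in the case of one trial at each point.

THEOREM 4.2. *Let $n\ge2$ and $N_1=\cdots=N_n=1$. The minimum of $\max_iR_i(\delta)$ over all ordered estimators is $5/4$. It is attained by the estimator $\tilde p$, where $\tilde p_i$ is $1$, $\frac12$ or $0$ according as $\bar p_i$ is greater than, equal to, or less than $\frac12$.*

PROOF. Let $\delta$ be ordered, with $R_1(\delta)$ and $R_2(\delta)$ finite. Take $p_j=0$ for $j>2$, so that an outcome is specified by $(a_1,a_2)$. The choice $(p_1,p_2)=(1,0)$ shows that $(\delta_1,\delta_2)=(1,0)$ at the outcome $(1,0)$. Let $(\alpha,\beta)$ be the value of $(\delta_1,\delta_2)$ at the outcome $(0,1)$.

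When $p_1=p_2=\lambda$, each of these two outcomes has probability $\lambda(1-\lambda)$. Letting $\lambda\to0$ and $\lambda\to1$, respectively, gives
$$R_1(\delta)\ge1+\alpha^2,\qquad R_2(\delta)\ge1+(1-\beta)^2.$$
Since $\alpha\ge\beta$, one of $\alpha$ and $1-\beta$ is at least $\frac12$. This proves the lower bound.

The estimator $\tilde p$ is ordered. To bound its error, write $p=p_i$ and $q=1-p$. By symmetry we may assume $p\le\frac12$. Consider a walk from $0$ which steps up by one with probability $p$ and down by one otherwise. It reaches $1$ with probability $p/q$. It is non-negative at some positive time with probability $p+q(p/q)=2p$. By (3.6) and the coupling used there,
$$\Pr\{\tilde p_i=1\}\le p/q,\qquad \Pr\{\tilde p_i\ge\tfrac12\}\le2p.$$
Also,
$$E(\tilde p_i-p)^2=p^2+(\tfrac14-p)\Pr\{\tilde p_i\ge\tfrac12\}+(\tfrac34-p)\Pr\{\tilde p_i=1\}.$$
If $p\le\frac14$, this is at most
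$$p^2+2p(\tfrac14-p)+(\tfrac34-p)\frac pq=pq\Big(\frac54-\frac{p^2}{4q^2}\Big).$$
If $\frac14<p\le\frac12$, the middle coefficient is negative. Using $\Pr\{\tilde p_i\ge\frac12\}\ge\Pr\{\tilde p_i=1\}$, we get the bound
$$p^2+(1-2p)\frac pq=pq\Big(\frac54-\Big(\frac pq-\frac12\Big)^2\Big).$$
In both cases the mean square error is at most $\frac54pq$. ∎

Since $\tilde p$ takes only three values, it is not consistent. We shall see that consistency can be restored at an arbitrarily small cost.

**5. Consistency in mean square.** Let $\bar p(t)$ be any non-increasing function with values in $[0,1]$ and with $\bar p(t_j)=\bar p_j$. Theorem 3.1 of [1] shows that, at a continuity point $t_0$, the estimate is probably close to $p(t_0)$ once enough trials have been made nearby on each side. Nothing is assumed about the rest of the design. The following is a sharp mean square form of that result.

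THEOREM 5.1. *Let $t'\le t_0\le t''$, and suppose that at least $N$ trials are made in each of $[t',t_0]$ and $[t_0,t'']$. Then, for every $F$,*
$$E\big(\bar p(t_0)-p(t')\big)_+^2\le\gamma_N\frac{p(t')(1-p(t'))}{N},\tag{5.1}$$
$$E\big(p(t'')-\bar p(t_0)\big)_+^2\le\gamma_N\frac{p(t'')(1-p(t''))}{N}.\tag{5.2}$$
*For each $N$, no smaller constant is valid in either inequality for all designs and all $F$.*

PROOF. Let $t_r$ and $t_j$ be the first and last observation points in $[t',t_0]$. By (1.1),
$$\bar p(t_0)\le\bar p_j\le\max_{s\ge j}A(r,s).\tag{5.3}$$
Each of these averages contains at least $N$ trials, all of probability at most $p(t')$. Hence $(\bar p(t_0)-p(t'))_+$ is stochastically at most $U_N$, formed from centered indicators of probability $p(t')$. Now (2.5) gives (5.1).

For sharpness, make $N$ trials at $t_1=t_0$ and one at each of $t_2,\dots,t_n$. Let $p(t)=\lambda$ on $[t',t_n]$. For small $\lambda$, the errors counted in (3.5) are all positive. Letting $\lambda\to0$ and then $n\to\infty$ shows that $\gamma_N$ cannot be reduced. The assertions about (5.2) follow by symmetry. ∎

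Both bounds are less than $1/(2N)$. The consistency theorem of [1] therefore follows by Markov's inequality.

THEOREM 5.2. *Let $N_1=\cdots=N_n=1$, and let $L$ be a positive integer. There is an ordered estimator $\delta$, with values in $[0,1]$, such that*
$$R_i(\delta)<\frac54+\frac2L\quad\text{for every }i,$$
*and such that (5.1) and (5.2) hold with $\delta$ in place of $\bar p$ whenever $N\ge L$.*

PROOF. Define
$$u_i=\min_{r\le i-L+1}\ \max_{s\ge i}A(r,s),\qquad l_i=\max_{s\ge i+L-1}\ \min_{r\le i}A(r,s),$$
where an empty minimum is $1$ and an empty maximum is $0$. As $i$ increases, the ranges of $r$ grow and those of $s$ shrink. Both sequences are therefore non-increasing. By (1.1), $l_i\le\bar p_i\le u_i$. Let $\delta_i$ be the median of $l_i$, $\tilde p_i$ and $u_i$. Then $\delta$ is ordered.

If $\delta_i<\tilde p_i$, then $\delta_i=u_i$. In that case either $p_i\le\delta_i<\tilde p_i$, or the absolute error is $(p_i-u_i)_+$. The case $\delta_i>\tilde p_i$ is symmetric. Hence
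$$(\delta_i-p_i)^2\le(\tilde p_i-p_i)^2+(p_i-u_i)_+^2+(l_i-p_i)_+^2.$$
Moreover,
$$u_i\ge\min_{r\le i-L+1}A(r,i),\qquad l_i\le\max_{s\ge i+L-1}A(i,s).$$
So $(p_i-u_i)_+$ and $(l_i-p_i)_+$ are stochastically at most $V_L$ and $U_L$, formed from centered indicators of probability $p_i$. The bound for $\tilde p$ proved in Theorem 4.2, together with (2.5), gives
$$R_i(\delta)\le\frac54+\frac{\gamma_L}{L}<\frac54+\frac2L.$$

Finally, if $N\ge L$, the indices in (5.3) satisfy $r\le j-L+1$. Thus $\delta_j\le u_j\le\max_{s\ge j}A(r,s)$, and the proof of (5.1) applies without change. The proof of (5.2) uses the lower bounds $l_j$ in the same way. ∎

With one trial at each point, the constant $\pi^2/6$ of the maximum likelihood estimator can thus be brought arbitrarily close to $5/4$ while keeping its consistency property. By Theorem 4.1, any reduction requires giving up preservation of the total. By Theorem 4.2, no ordered estimator goes below $5/4$.
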